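\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\rms}[1]{\big[\!\big[\,#1\,\big]\!\big]}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Sharp Transferability of Trained Graph Neural Networks on Arbitrary Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

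\begin{abstract}
A graph neural network (GNN) can be trained on a small graph and executed on a large one when both are samples of one graphon. The guarantee of Ruiz, Chamon and Ribeiro for this procedure needs a Lipschitz graphon and a Lipschitz signal to give a rate, depends on eigenvalue gaps, and contains a term that does not vanish with the graph size. In this paper, we remove these restrictions and determine the resulting rate exactly. We consider any measurable graphon, any square-integrable signal, and sampled graphs with $n$ nodes and degree parameter $d\in[1,n]$. We show that the largest error over all GNNs of a given depth with norm-bounded Lipschitz filters, of any width, is of order $d^{-1/2}+n^{-1/2}\log n$. Since the bound holds for all these networks simultaneously, it applies to a network trained on the sample. We then prove a matching lower bound for every $n$ and $d$. Our results show that (i) no spectral component is non-transferable, and (ii) the logarithm is necessary on general graphons, already for a single filter.
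\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) alternate graph convolutions with pointwise nonlinearities. Their parameters do not refer to a particular graph, so one can train on a small graph and reuse the result on a large one. Graphons give a way to analyze this practice: both graphs are regarded as samples of one kernel, and both GNNs are compared with a graphon neural network (WNN) \cite{rcr20,rcr}.

Our starting point is the transferability theorem of Ruiz, Chamon and Ribeiro \cite[Thms. 1--2]{rcr}. Consider a network with $L$ layers, $F$ features per layer and $A_h$-Lipschitz filters. On a dense stochastic graph with $n$ nodes, and at a fixed confidence level, their error bound \cite[Prop. 5]{rcr} has order
\begin{equation}\label{eq:old}
LF^{L-1}\Big[\Big(A_h+\frac{B^c}{\delta^c}\Big)\Big(\sqrt{\frac{\log n}{n}}+\frac{A_w\log n}{n}\Big)+a_hc\Big]\|X\|+\frac{A_x\log n}{n}.
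\end{equation}
Here $A_w$ and $A_x$ are Lipschitz constants of the graphon and of the signal $X$. The number $B^c$ counts the eigenvalues above a threshold $c$, and $\delta^c$ is the margin between them. The ``non-transferable energy'' $a_hc$ comes from the slope $a_h$ of the filters on $(-c,c)$.

The smoothness assumptions are restrictive. They exclude stochastic block models, and they exclude the step graphons that describe sampling nodes from a given large graph. They also serve a purpose. They make the sampled graph close to the graphon after the nodes are sorted, and this one event controls every network, including a network that was trained on the sample. For an arbitrary graphon, the general guarantees for such an alignment decay only logarithmically in $n$.

We show that the alignment is not needed. For every measurable graphon, every square-integrable signal and every degree parameter $1\le d\le n$, the largest error at the sampled nodes over all networks as above has root mean square at most
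\begin{equation}\label{eq:rate}
CL^3F^{L-1}A_h^2\,\|X\|\,r_{n,d},\qquad r_{n,d}:=\frac1{\sqrt d}+\frac{\log n}{\sqrt n},
\end{equation}
where $C$ is an absolute constant and $A_h\ge1$. Dense graphs correspond to $d=n$. We prove this first for filters (Thm. \ref{thm:filter}) and then for GNNs (Thm. \ref{thm:gnn}), where $F^{L-1}$ is replaced by a product of layer gains that need not grow with the width. We deduce that a GNN which is nearly optimal on the training graph is nearly optimal on the target graph (Prop. \ref{prop:train}).

The rate $r_{n,d}$ is exact for all $n$ and $d$ (Thm. \ref{thm:lower}). This has two implications. First, asking for all networks at once costs nothing in the rate. Second, neither $n^{-1/2}$ nor the rate $\sqrt{\log n/n}$ in \eqref{eq:old} holds uniformly over graphons.

\subsection{Related Work}

Paper \cite{mlk} removes the eigenvalue margin and allows measurable graphons. Its bounds are linear in the operator norm distance between graphons for filters with Lipschitz derivative, and use Schatten norms for Lipschitz filters. A sampling rate then requires a bound on that distance. Without regularity, the rates obtained from sampling lemmas are $(\log n)^{-1/4}$ in operator norm \cite{holden} and $(\log n)^{-1/2}$ in the graphon-signal cut distance \cite{levie23}.

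We compare the graph output with the graphon output at the sampled nodes, following \cite{levie21,kbv}. Paper \cite{levie21} treats Lipschitz filters on bandlimited signals. Paper \cite{kbv} obtains the rate $d^{-1/2}$ for a network fixed before sampling, with a normalized Laplacian, a piecewise Lipschitz kernel and $d\gtrsim\log n$. Its constants depend on the filter coefficients, which a Lipschitz constant does not control. This analysis is extended to continuous depth in \cite{ywt}. Recent general frameworks derive size generalization from convergence rates of the shift operator \cite{kv} or from random sampling maps \cite{lc}. We know of no published rate that is polynomial in $n$ and holds over all graphons and all filters with a given Lipschitz constant.

The need for uniformity over trained networks is emphasized in \cite{mllk}. That paper proves a uniform bound for pooled outputs of message passing networks, of order $n^{-1/(2D+2)}$ up to a logarithm, for Lipschitz kernels on a space of dimension $D$. Its networks have arbitrary Lipschitz message functions and ours have arbitrary Lipschitz spectral responses, so neither class contains the other.

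Our proofs borrow several ideas. Divided differences and their Fourier factorization come from the theory of operator Lipschitz functions \cite{ap16}, where a logarithmic loss for Lipschitz functions is a familiar upper bound \cite{ap11}. The layer-by-layer complexity estimate adapts \cite{bm,grs}. The lower bound was suggested by the link between Schur multipliers and Menshov's divergent orthogonal series \cite{kp}.

\myparagraph{Notation.} We write $\|\cdot\|$ for the $L^2$ norm of a function and for the normalized norm $(n^{-1}\sum_ix_i^2)^{1/2}$ on $\R^n$. The induced operator norm is $\op{\cdot}$, and $|x|$ is the usual Euclidean norm. For a random variable, $\rms{\zeta}=(\E\zeta^2)^{1/2}$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. The $g_j$ are independent standard Gaussians, independent of everything else.

\section{Preliminary definitions}

An undirected graph on $n\ge2$ nodes is represented by a symmetric graph shift operator (GSO) $S\in\R^{n\times n}$, and a graph signal is a vector $x\in\R^n$. A filter with spectral response $h:\R\to\R$ maps $x$ to $h(S)x$. We measure filters by
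\[
\|h\|_*=\max\{\|h\|_\infty,\Lip(h)\}.
\]
A response given on $[-1,1]$, such as a polynomial of any order, is extended by constants outside that interval. The extension plays no role for the dense graphs of \cite{rcr}, whose normalized spectra lie in $[-1,1]$.

\subsection{Graph Neural Networks}

A GNN with $L$ layers, widths $F_0,\dots,F_L$ and pointwise nonlinearity $\sigma$ computes
\begin{equation}\label{eq:gnn}
x_\ell^a=\sigma\Big(\sum_{b=1}^{F_{\ell-1}}h_\ell^{ab}(S)\,x_{\ell-1}^b\Big),\qquad 1\le a\le F_\ell,\quad 1\le\ell\le L.
\end{equation}
As in \cite{rcr}, we take $F_0=F_L=1$. The collection of filters is denoted $\cH$, and the output for the input $x_0^1=x$ is $\Phi(x;\cH,S)$.

\subsection{Graphons and Sampled Graphs}

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. A graphon signal is a square-integrable Borel function, defined at every point of $[0,1]$. Let the node labels $u_1,\dots,u_n$ be independent and uniform on $[0,1]$. The sampling operator is $Rf=(f(u_1),\dots,f(u_n))$.

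\begin{definition}[Weighted graphs]
The weighted graph sampled from $W$ has GSO $S=B$, where $B_{ij}=W(u_i,u_j)/n$. For these graphs we set $d=n$.
\end{definition}

\begin{definition}[Stochastic graphs]
Let $1\le d\le n$. Given the labels, draw $a_{ij}=a_{ji}\sim\mathrm{Bernoulli}(dW(u_i,u_j)/n)$ independently for $i\le j$. The stochastic graph with degree parameter $d$ has GSO $S=(a_{ij}/d)$.
\end{definition}

For $d=n$ these are the two random models of \cite{rcr}. Constant $d$ gives graphs of bounded average degree. Setting $W(u,u)=0$ removes self-loops.

\section{Transferability of graph filters}

Section \ref{sec:wf} recalls graphon filters. Section \ref{sec:ft} bounds their sampling error uniformly over filters and over a family of inputs, and shows that the bound is attained.

\subsection{Graphon Filters}\label{sec:wf}

The graphon shift operator $Tf(u)=\int_0^1W(u,v)f(v)\,dv$ is compact and self-adjoint. Let $\mu_k$ be its nonzero eigenvalues. We choose orthonormal eigenfunctions with $\varphi_k=T\varphi_k/\mu_k$ at every point. Bessel's inequality applied to $W(u,\cdot)$ gives
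\begin{equation}\label{eq:bessel}
\sum_k\mu_k^2\varphi_k(u)^2\le1\quad\text{for all }u,\qquad\sum_k\mu_k^2\le1.
\end{equation}
Put $\bar h(\mu)=(h(\mu)-h(0))/\mu$ and $\bar h(0)=0$, so that $|\bar h|\le\Lip(h)$. The graphon filter $h(T)$ is given by the functional calculus, and its output has the pointwise values
\begin{equation}\label{eq:pointwise}
h(T)f(u)=h(0)f(u)+\langle W(u,\cdot),\bar h(T)f\rangle.
\end{equation}
The transference error of the filter $h$ on the signal $f$ is the vector
\[
\cE_h(f)=h(S)Rf-R\,h(T)f.
\]

\subsection{Graph Filter Transferability}\label{sec:ft}

Inside a trained network, both the filter and its input depend on the sample. We therefore need to measure the size of a family of inputs.

\begin{definition}[Gaussian envelope]
A graphon signal $\xi\ge0$ is a Gaussian envelope of a countable family $\cF$ of graphon signals if, for all $m$, all points $v_1,\dots,v_m\in[0,1]$ and all reals $b_1,\dots,b_m$,
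\begin{equation}\label{eq:env}
\E\sup_{f\in\cF}\Big|\sum_jg_jb_jf(v_j)\Big|\le\Big(\sum_jb_j^2\xi(v_j)^2\Big)^{1/2}.
\end{equation}
\end{definition}

For example, $|X|$ is a Gaussian envelope of $\{X\}$.

\begin{theorem}[Uniform filter transferability]\label{thm:filter}
Let $W$ be any graphon, and let $S$ be the GSO of a weighted or stochastic graph sampled from it. If $\cF$ has Gaussian envelope $\xi$, then
\[
\rms{\sup_{\|h\|_*\le1}\ \sup_{f\in\cF}\|\cE_h(f)\|}\le C\Big(\frac1{\sqrt d}+\frac{\log n}{\sqrt n}\Big)\|\xi\|.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The first term is the cost of sampling edges, and the second is the cost of sampling nodes. Neither involves the spectrum of $W$, and the filter may have its full slope near the origin. Both terms are necessary.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
For all $n\ge2$ and $1\le d\le n$, there are a step graphon $W$, a signal $X$ with values $\pm1$ and a deterministic filter with $\|h\|_*\le1$ such that, on the stochastic graph,
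\[
\rms{\|\cE_h(X)\|}\ge\frac1C\Big(\frac1{\sqrt d}+\frac{\log n}{\sqrt n}\Big).
\]
The same holds on weighted graphs when $n$ exceeds an absolute constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The graphon that forces the logarithm has eigenvalues arranged as a finite Cantor set. The slope of the filter changes sign from one scale of this set to the next, and the errors from about $\log n$ scales add up. For $d=n$ the filter can be taken polynomial on $[-1,1]$, because Bernstein polynomials converge uniformly without increasing $\|h\|_*$.

\section{Transferability of graph neural networks}

We now pass from filters to networks. The link is that the features of all admissible WNNs have a common Gaussian envelope, whose norm depends on neither the graphon nor the widths.

\subsection{Graphon Neural Networks}

The WNN $\Phi(X;\cH,W)$ is obtained from \eqref{eq:gnn} by replacing $S$ with $T$ and the input with a graphon signal $X$ \cite{rcr20}. Its features $X_\ell^a$ are defined at every point by \eqref{eq:pointwise}. We write
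\[
Y_\cH=\Phi(X;\cH,W),\qquad y_\cH=\Phi(RX;\cH,S).
\]

\subsection{Graph Neural Network Transferability}

Fix a depth $L$, a nonlinearity $\sigma$, gains $M_1,\dots,M_L>0$ and a constant $A_h\ge1$. Put $M=M_1\cdots M_L$.

\begin{assumption}\label{as:sigma}
The function $\sigma$ is $1$-Lipschitz and vanishes at zero.
\end{assumption}

\begin{assumption}\label{as:h}
For all $\ell$ and $a$, we have $\sum_b\|h_\ell^{ab}\|_\infty\le M_\ell$ and $\sum_b\Lip(h_\ell^{ab})\le A_hM_\ell$.
\end{assumption}

Let $\cC$ be the class of all $\cH$ that satisfy AS\ref{as:h}, with arbitrary hidden widths. The networks of \cite[Thm. 2]{rcr} belong to $\cC$ with $M_1=1$ and $M_\ell=F$ for $\ell\ge2$, so that $M=F^{L-1}$.

\begin{theorem}[Uniform GNN transferability]\label{thm:gnn}
Let $W$ be any graphon and $X$ any graphon signal. Under AS\ref{as:sigma}, on a weighted or stochastic graph sampled from $W$,
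\begin{equation}\label{eq:main}
\rms{\sup_{\cH\in\cC}\|y_\cH-RY_\cH\|}\le CL^3MA_h^2\,\|X\|\,r_{n,d}.
\end{equation}
For each deterministic $\cH\in\cC$, we have $\rms{\|y_\cH-RY_\cH\|}\le CLMA_h\|X\|\,r_{n,d}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gnn}.
\end{proof}

By Markov's inequality, with probability at least $1-\chi$ every network in $\cC$ has error at most $\chi^{-1/2}$ times the right side of \eqref{eq:main}.

The rate is optimal for ReLU networks of every depth. Take width one, let the first filter be $h$ or $-h$ from Thm. \ref{thm:lower}, and let the later filters equal $1$. Since $t=\sigma(t)-\sigma(-t)$, one of these two networks has at least half the error of $h$.

Under the smoothness assumptions of \cite{rcr}, we also obtain a bound between induced graphon signals, which is the form of \eqref{eq:old}. Sort the nodes by label, and let $Y_{n,\cH}$ be the step function equal to the $i$th sorted entry of $y_\cH$ on $[(i-1)/n,i/n)$. We use intervals of equal length, where \cite{rcr} uses the spacings between labels.

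\begin{proposition}[Transferability of induced signals]\label{prop:lip}
In the setting of Thm. \ref{thm:gnn}, let $W$ be $A_w$-Lipschitz in each variable and let $X$ be $A_x$-Lipschitz. Then
\[
\rms{\sup_{\cH\in\cC}\|Y_{n,\cH}-Y_\cH\|}\lesssim L^3MA_h^2\|X\|\,r_{n,d}+\frac{M(A_x+LA_hA_w\|X\|)}{\sqrt n}.
\]
For two sampled graphs, $\rms{\sup_\cH\|Y_{n_1,\cH}-Y_{n_2,\cH}\|}$ is at most the sum of their two bounds.
\end{proposition}
\begin{proof}
See Appendix \ref{app:props}.
\end{proof}

Without smoothness, two graphs can be compared through the loss. Let $\rho(y,u)$ be a Borel function that is $1$-Lipschitz in $y$, such as the distance from $y$ to a target value at $u$. The risk on a sampled graph $G$ is $\cR_G(\cH)=n^{-1}\sum_i\rho([y_\cH]_i,u_i)$.

\begin{proposition}[Transferability of trained GNNs]\label{prop:train}
In the setting of Thm. \ref{thm:gnn}, let $G_1$ and $G_2$ be sampled from $W$ with parameters $(n_1,d_1)$ and $(n_2,d_2)$, not necessarily independently. If a random $\widehat\cH\in\cC$ satisfies $\cR_{G_1}(\widehat\cH)\le\inf_\cC\cR_{G_1}+\eta$, then
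\[
\E\Big[\cR_{G_2}(\widehat\cH)-\inf_\cC\cR_{G_2}\Big]\le\eta+CL^3MA_h^2\|X\|\,(r_{n_1,d_1}+r_{n_2,d_2}).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:props}.
\end{proof}

\subsection{Discussion}

\myparagraph{Non-transferable energy and discriminability.} The bound \eqref{eq:main} tends to zero for every input as $d\to\infty$, even when the filters vary on the whole spectrum. Sharper filters still give a larger bound, but only through $A_h$. If the filters are constant on a fixed band $(-c,c)$, then \eqref{eq:old} has no residual term and decays like $\sqrt{\log n/n}$ for a fixed Lipschitz graphon with eigenvalue gaps. Our proof gives that rate too, for every fixed graphon (Remark \ref{rem:flat}).

\myparagraph{Subsampling a given graph.} Take any graph on $n_0$ nodes with edge weights in $[0,1]$, and divide its adjacency matrix by $n_0$. A GNN on this graph coincides with the WNN on its step graphon. The sampled weighted graph is the graph induced on $n$ nodes drawn with replacement. For a fixed class $\cC$ and $\|X\|\le1$, Thm. \ref{thm:gnn} shows that $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ sampled nodes reproduce, to accuracy $\varepsilon$, the outputs of every network at those nodes. This number does not depend on $n_0$, and by Thm. \ref{thm:lower} its order is optimal for this procedure.

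\section{Conclusions}

We showed that GNNs with Lipschitz filters transfer on every graphon, simultaneously over the network parameters and at every density down to bounded average degree. The worst-case error has exact order $d^{-1/2}+n^{-1/2}\log n$. No smoothness of the graphon or signal is needed, and no eigenvalue gap.

The analysis has limitations. Optimality is proved in $n$ and $d$ only, and we do not claim that the factor $L^3A_h^2$ is best possible. The bounds are in mean square, so the dependence on the confidence level is polynomial, whereas it is logarithmic in the bounds of \cite{rcr}. Finally, we treat the scaled adjacency matrix, and leave degree-normalized shift operators open.

\appendices

\section{Proof of Thm. \ref{thm:filter}}\label{app:upper}

\subsection{Probabilistic tools}

We use the following published results.

\begin{enumerate}
\item \emph{Symmetrization} \cite[Chs. 4 and 6]{lt}. For independent random vectors $\zeta_j$, the first and second moments of a seminorm of $\sum_j(\zeta_j-\E\zeta_j)$ are at most $C$ times those of the same seminorm of $\sum_jg_j\zeta_j$.

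\item \emph{Sudakov--Fernique} \cite[Thm. 7.2.11]{ver}. If two centered Gaussian processes satisfy $\rms{z'_s-z'_t}\le\rms{z_s-z_t}$ for all $s,t$, then $\E\sup z'\le\E\sup z$.

\item \emph{Talagrand's comparison} \cite[Thms. 8.5.5 and 8.6.1]{ver}. Let $z$ be a centered Gaussian process on a finite set. Suppose that the increments of a real process $\zeta$ have sub-Gaussian norm $\|\zeta_s-\zeta_t\|_{\psi_2}\lesssim\rms{z_s-z_t}$. Then, with probability at least $1-2e^{-x^2}$, we have $\sup_{s,t}|\zeta_s-\zeta_t|\lesssim\E\sup z+x\sup_{s,t}\rms{z_s-z_t}$.

\item \emph{Rudelson's inequality} \cite{rud}. For $n\ge2$ vectors in a Hilbert space and independent random signs $\epsilon_i$,
\[
\E\op{\textstyle\sum_i\epsilon_iz_i\otimes z_i}\lesssim\sqrt{\log n}\,\max_i\|z_i\|\,\op{\textstyle\sum_iz_i\otimes z_i}^{1/2}.
\]
The ambient dimension is irrelevant because the vectors span at most $n$ dimensions. For i.i.d. vectors with $\|z_i\|\le b$, symmetrizing with signs and solving the resulting quadratic inequality gives
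\begin{equation}\label{eq:rud}
\E\op{\textstyle\frac1n\sum_iz_i\otimes z_i}\le2\op{\E z_1\otimes z_1}+Cb^2\frac{\log n}{n}.
\end{equation}

\item \emph{Norms of random matrices} \cite[Cor. 3.12 and Rem. 3.13]{bvh}. Let $N$ be symmetric, with independent centered entries on and above the diagonal. If $|N_{ij}|\le b$ and $\sum_j\E N_{ij}^2\le v^2$ for all $i$, then $\Pr(\op N\ge Cv+t)\le ne^{-t^2/(Cb^2)}$.
\end{enumerate}

\begin{lemma}\label{lem:comp}
Let $Z$ be a centered Gaussian linear map from a real vector space into $\R^n$, and let $z$ be a centered Gaussian linear functional on the same space. Suppose that $\E\|Zf\|^2\le\E z(f)^2$ for all $f$. Then, for every countable set $\cF$,
\[
\rms{\sup_\cF\|Zf\|}\lesssim\E\sup_\cF|z(f)|.
\]
\end{lemma}
\begin{proof}
We may assume that $\cF$ is finite and contains $0$. The increments of $\zeta_f=\|Zf\|$ are bounded by $\|Z(f-f')\|$. The norm of a centered Gaussian vector has sub-Gaussian norm at most $C$ times its root mean square, so Talagrand's comparison applies. Integrate its tail bound, using $\zeta_0=0$ and $\rms{z(f)}\lesssim\E|z(f)|$.
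\end{proof}

Let $G$ be the centered Gaussian linear functional on $L^2$ with $\E G(f)^2=\|f\|^2$. A Gaussian envelope satisfies
\begin{equation}\label{eq:envcons}
|f|\lesssim\xi\ \text{ pointwise for }f\in\cF,\qquad\E\sup_\cF|G(f)|\le\|\xi\|.
\end{equation}
The first claim is \eqref{eq:env} with $m=1$. For the second, we may assume that $\cF$ is finite. By the law of large numbers, there is a sequence $v_j$ along which the averages of $\xi^2$ and of all products $ff'$ converge to their integrals. Take $b_j=m^{-1/2}$ in \eqref{eq:env} and let $m\to\infty$. The covariance matrices converge to that of $G$, and so the expected maxima converge.

\subsection{Sampling estimates}

Put $\tau=\max\{d^{-1/2},\sqrt{\log n/n}\}\le1$, and let $Pf=\sum_{|\mu_k|>\tau}\langle f,\varphi_k\rangle\varphi_k$. Define
\[
N=S-B,\qquad D=BR-RT,\qquad J=RP,\qquad V=RT(I-P).
\]
Thus $N$ is the edge noise, which vanishes for weighted graphs, and $D$ is the node sampling error of one shift. Write $\E_u$ for expectation conditional on the labels. The random matrix bound with $b=1/d$ and $v^2=1/d$ gives
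\begin{equation}\label{eq:N}
(\E_u\op N^4)^{1/4}\lesssim d^{-1/2}+\sqrt{\log n}/d.
\end{equation}

\begin{lemma}\label{lem:op}
We have $\rms{\op J}\lesssim1$, $\rms{\op V}\lesssim\tau$, and $\rms{\op{N^kJ}}\lesssim d^{-k/2}$ for $k=1,2$.
\end{lemma}
\begin{proof}
For $J$, apply \eqref{eq:rud} to $z_i=(\varphi_a(u_i))_{|\mu_a|>\tau}$. Its second moment is the identity, and its Euclidean norm is at most $1/\tau$ by \eqref{eq:bessel}. For $V$, take $z_i=(I-P)W(u_i,\cdot)$. Its norm is at most $1$, and its second moment $T^2(I-P)$ has norm at most $\tau^2$.

We turn to $N^kJ$. For a walk $w=(w_0,\dots,w_{2k})$ on the nodes, put $N_w=\prod_tN_{w_{t-1}w_t}$. For integers $p\ge1$,
\begin{equation}\label{eq:mom}
\E_u|N_{ij}|^p\le\frac{2}{nd^{p-1}}\le\frac2n.
\end{equation}
If $\E_uN_w\ne0$, each edge of $w$ is used at least twice. Since $2k\le4$, all multiplicities are then even, and the walk is closed. From a given node there are $O(n^e)$ walks with $e\le k$ distinct edges, and each contributes $O(n^{-e}d^{e-2k})$. Hence, for all $d$,
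\begin{equation}\label{eq:diag}
\E_uN^{2k}\text{ is diagonal, with entries }O(d^{-k}).
\end{equation}

If $d^8>n$, the right side of \eqref{eq:N} is $O(d^{-1/2})$, and the claim follows from the bound on $J$. Suppose that $d^8\le n$. Then $\op{N^kJ}^2=\op\Gamma$, where
\[
\Gamma_{ab}=\frac1n\sum_w\varphi_a(u_{w_0})\varphi_b(u_{w_{2k}})N_w,\qquad|\mu_a|,|\mu_b|>\tau.
\]
By \eqref{eq:bessel}, this matrix has at most $d$ rows, and $|\varphi_a|\le\sqrt d$. By \eqref{eq:diag}, $\op{\E_u\Gamma}\lesssim d^{-k}\op J^2$.

Walks with no common edge give conditionally independent products. If two walks share an edge and together visit $v$ nodes, their union has at least $v-1$ edges. Their conditional covariance is then $O(n^{1-v})$ by \eqref{eq:mom}. There are $O(n^v)$ such pairs for each $v\le10$. So each entry of $\Gamma$ has conditional variance $O(d^2/n)$. Bounding the operator norm by the Frobenius norm gives
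\[
\E_u\op{\Gamma-\E_u\Gamma}\lesssim d^2/\sqrt n\le d^{-2}\le d^{-k}.
\]
Taking the expectation over the labels finishes the proof.
\end{proof}

\begin{lemma}\label{lem:proc}
Let $U=\omega(T)P$, where $\omega$ is a deterministic real function with $|\omega|\le1$. With suprema over $f\in\cF$,
\begin{align}
\rms{\sup\|Df\|}+\rms{\sup\|DUf\|}&\lesssim\|\xi\|/\sqrt n,\label{eq:D}\\
\rms{\sup\|NRf\|}&\lesssim\|\xi\|/\sqrt d,\label{eq:NR}\\
\rms{\sup\|SNRUf\|}&\lesssim\|\xi\|/d.\label{eq:SN}
\end{align}
\end{lemma}
\begin{proof}
We have $[Df]_i=n^{-1}\sum_j\big(W(u_i,u_j)f(u_j)-Tf(u_i)\big)$. The terms with $j=i$ form a vector of norm at most $(\|Rf\|+\|f\|)/n$. By \eqref{eq:envcons}, Lemma \ref{lem:op} and $RU=JU$, they contribute $O(\|\xi\|/n)$ for both $f$ and $Uf$.

The remaining terms equal four times the average, over all subsets $\mathcal I$ of the nodes, of the vector with entries
\[
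\frac{1_{i\in\mathcal I}}n\sum_{j\notin\mathcal I}\big(W(u_i,u_j)f(u_j)-Tf(u_i)\big).
\]
It suffices to treat one $\mathcal I$. Given the labels in $\mathcal I$, this is a sum of independent centered vectors. Symmetrization replaces it by
\[
Zf=\frac1n\sum_{j\notin\mathcal I}g_jf(u_j)\big(1_{i\in\mathcal I}W(u_i,u_j)\big)_{i\le n}.
\]
Now condition on all labels. Then $\E_g\|Zf\|^2\le\|Rf\|^2/n$ and $\E_g\|ZUf\|^2\le\op J^2\|f\|^2/n$. Apply Lemma \ref{lem:comp} to $Z$ with $z(f)=n^{-1}\sum_jg_jf(u_j)$, and to $ZU$ with $z(f)=\op JG(f)/\sqrt n$. By \eqref{eq:env} and \eqref{eq:envcons}, the resulting bounds are $C\|R\xi\|/\sqrt n$ and $C\op J\|\xi\|/\sqrt n$. Taking root mean squares over the labels proves \eqref{eq:D}.

For the edge noise, symmetrize conditionally on the labels. This replaces $N$ by $\tilde N=(g_{ij}N_{ij})$, with $g_{ij}=g_{ji}$. Put $w_j=\sum_iN_{ij}^2$, so that $\E_uw_j\le1/d$ and $w_j\le\op N^2$. Given the graph,
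\[
\E_g\|\tilde NRf\|^2=\frac1n\sum_jw_jf(u_j)^2.
\]
Lemma \ref{lem:comp} and \eqref{eq:env}, with $b_j=\sqrt{w_j/n}$, give $\E_g\sup\|\tilde NRf\|^2\lesssim n^{-1}\sum_jw_j\xi(u_j)^2$. This proves \eqref{eq:NR}.

Finally, $SN=N^2+BN$. The part $N^2$ satisfies \eqref{eq:SN} by Lemma \ref{lem:op}. Each column of $B$ has normalized norm at most $1/n$, so
\[
\E_g\|B\tilde Nx\|^2\le\frac2{n^2}\sum_jw_jx_j^2\le\frac2n\op N^2\|x\|^2.
\]
Take $x=JUf$ and apply Lemma \ref{lem:comp} with $z=\sqrt{2/n}\,\op N\op J\,G$. By \eqref{eq:N} and Lemma \ref{lem:op}, the part $BN$ contributes at most $Cn^{-1/2}(d^{-1/2}+\sqrt{\log n}/d)\|\xi\|\lesssim\|\xi\|/d$.
\end{proof}

\subsection{Divided differences}

The next lemma removes both the filter and the random matrix $S$ from the estimates. For a function $\kappa(\lambda,\mu)$ and a real linear map $Z$ from the range of $P$ to $\R^n$, set
\[
\Gamma_\kappa(Z)f=\sum_{|\mu_k|>\tau}\langle f,\varphi_k\rangle\,\kappa(S,\mu_k)Z\varphi_k.
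\]
Given a weight $v>0$ on $\R$, call $\kappa$ \emph{$(v,K)$-bounded} if $\kappa(\lambda,\mu)=\int\hat\kappa(\lambda,s)e^{is\mu}ds$ with
\[
\sup_\lambda\int|\hat\kappa(\lambda,s)|^2v(s)\,ds\le K,\qquad\int\frac{ds}{v(s)}\le K.
\]

\begin{lemma}\label{lem:mult}
Fix $v$ and $K$. Let $Z$ be random, with $\rms{\sup_\cF\|ZUf\|}\le\varepsilon$ for every $U$ as in Lemma \ref{lem:proc}. Then $\rms{\sup_\kappa\sup_\cF\|\Gamma_\kappa(Z)f\|}\le\sqrt2K\varepsilon$, where $\kappa$ ranges over the $(v,K)$-bounded functions.
\end{lemma}
\begin{proof}
If $e$ is a real unit eigenvector of $S$ with eigenvalue $\lambda$, then
\[
\langle e,\Gamma_\kappa(Z)f\rangle=\int\hat\kappa(\lambda,s)\,\langle e,Ze^{isT}Pf\rangle\,ds.
\]
Apply Cauchy--Schwarz with the weight $v$, and sum over an eigenbasis:
\[
\|\Gamma_\kappa(Z)f\|^2\le K\int\big(\|Z\cos(sT)Pf\|^2+\|Z\sin(sT)Pf\|^2\big)\frac{ds}{v(s)}.
\]
The right side does not involve $\kappa$. Move the supremum over $f$ inside the integral and take expectations.
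\end{proof}

For a smooth function $\psi$, define the divided difference
\[
\psi^{[1]}(\lambda,\mu)=\frac{\psi(\lambda)-\psi(\mu)}{\lambda-\mu}=\int_0^1\psi'(\lambda+t(\mu-\lambda))\,dt,
\]
using the integral when $\lambda=\mu$. Differentiating the two expressions gives
\begin{equation}\label{eq:dd}
|\partial_\mu\psi^{[1]}(\lambda,\mu)|\le\min\Big\{\frac{2\|\psi'\|_\infty}{|\lambda-\mu|},\ \|\psi''\|_\infty\Big\}.
\end{equation}
Fix a smooth probability density on $[-1,1]$ with compact support, and let $\eta_\tau$ be its rescaling to $[-\tau,\tau]$. For $\|h\|_*\le1$, put
\[
h_\tau=h*\eta_\tau-(h*\eta_\tau)(0),\qquad p(\mu)=\int_0^1h_\tau'(t\mu)\,dt.
\]
Then $h_\tau(\mu)=\mu p(\mu)$ and $|h-h(0)-h_\tau|\le2\tau$. Moreover, $|h_\tau^{(j+1)}|+|p^{(j)}|\lesssim\tau^{-j}$ for $j=0,1,2$.

\begin{lemma}\label{lem:fourier}
The function $h_\tau^{[1]}$ is $(1+|s|+\tau s^2,\ C\log n)$-bounded. The function $p^{[1]}$ is $(1+\tau^2s^2,\ C/\tau)$-bounded.
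\end{lemma}
\begin{proof}
Fix $\lambda$ and let $\kappa=h_\tau^{[1]}(\lambda,\cdot)$. By the bounds above and \eqref{eq:dd},
\[
|\kappa(\mu)|\lesssim\min\{1,|\lambda-\mu|^{-1}\},\qquad|\kappa'(\mu)|\lesssim\min\{\tau^{-1},|\lambda-\mu|^{-1}\}.
\]
So $\int\kappa^2\lesssim1$ and $\int(\kappa')^2\lesssim1/\tau$, and Fourier inversion holds pointwise. For $t>0$ we claim that
\[
\int|\kappa(\mu+t)-\kappa(\mu)|^2d\mu\lesssim\min\{t^2/\tau,\ t,\ 1\}.
\]
The first and last bounds follow from the two integrals just estimated. For the middle one, the integrand is $O(1)$ when $|\mu-\lambda|\le2t$ and $O(t^2/|\mu-\lambda|^2)$ otherwise. By Plancherel's theorem, $\int|s||\hat\kappa(s)|^2ds$ is a constant multiple of the integral of the left side against $t^{-2}dt$ on $(0,\infty)$. It is therefore $O(\log(e/\tau))$. Also $\int(1+\tau s^2)|\hat\kappa|^2\lesssim1$ and $\int(1+|s|+\tau s^2)^{-1}ds\lesssim\log(e/\tau)$. Since $\log(e/\tau)\lesssim\log n$, the first assertion follows.

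For $\kappa=p^{[1]}(\lambda,\cdot)$, we have $|\kappa|+\tau|\kappa'|\lesssim\min\{\tau^{-1},|\lambda-\mu|^{-1}\}$. Plancherel's theorem gives $\int(1+\tau^2s^2)|\hat\kappa|^2\lesssim1/\tau$, and $\int(1+\tau^2s^2)^{-1}ds=\pi/\tau$.
\end{proof}

\subsection{Conclusion of the proof}

Constant filters have zero error, so we replace $h$ by $h-h(0)$. Split $f=f_0+Pf$.

For $f_0$, use $h(S)=\bar h(S)S$ and \eqref{eq:pointwise} to write
\[
\cE_h(f_0)=\bar h(S)(NRf_0+Df_0+Vf)-V\bar h(T)f.
\]
Since $|\bar h|\le1$,
\[
\|\cE_h(f_0)\|\le\|NRf\|+\|Df\|+\|DPf\|+(\op{NJ}+2\op V)\|f\|.
\]
Lemmas \ref{lem:op} and \ref{lem:proc} give $\rms{\sup_{h,f}\|\cE_h(f_0)\|}\lesssim\tau\|\xi\|$.

For $Pf$, replacing $h$ by $h_\tau$ changes the error by at most $4\tau\op J\|f\|$. Next,
\[
\cE_{h_\tau}(\varphi_k)=h_\tau^{[1]}(S,\mu_k)(S-\mu_k)R\varphi_k=h_\tau^{[1]}(S,\mu_k)(D+NR)\varphi_k.
\]
In the term with $NR$, use the identity $h_\tau^{[1]}(\lambda,\mu)=p(\mu)+\lambda p^{[1]}(\lambda,\mu)$. This yields
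\begin{equation}\label{eq:three}
\cE_{h_\tau}(Pf)=\Gamma_{h_\tau^{[1]}}(D)f+NJ\,p(T)f+\Gamma_{p^{[1]}}(SNR)f.
\end{equation}
The middle term is bounded by Lemma \ref{lem:op}, and the other two by Lemmas \ref{lem:proc}--\ref{lem:fourier}. Altogether,
\[
\rms{\sup_{h,f}\|\cE_h(f)\|}\lesssim\Big(\tau+\frac{\log n}{\sqrt n}+\frac1{\sqrt d}+\frac1{\tau d}\Big)\|\xi\|\lesssim r_{n,d}\|\xi\|,
\]
because $d^{-1/2}\le\tau\lesssim r_{n,d}$. \qed

\begin{remark}[Filters with a constant band]\label{rem:flat}
Restrict to filters that are constant on $(-c,c)$, and let $\tau\le c/4$. Then $h_\tau$ vanishes on $[-3c/4,3c/4]$, so $h_\tau^{[1]}(\lambda,\cdot)$ is $8/c$-Lipschitz on $[-c/2,c/2]$ by \eqref{eq:dd}. Only finitely many $\mu_k$ lie outside this interval. Linear interpolation gives a function with the same values at all $\mu_k$ and with $H^1$ norm bounded in terms of $W$ and $c$. Apply Lemma \ref{lem:mult} with $v=1+s^2$ to the first term of \eqref{eq:three}. This replaces $r_{n,d}$ by $d^{-1/2}+(\sqrt{\log n}+C_{W,c})/\sqrt n$ in Thm. \ref{thm:filter}, and hence in Thm. \ref{thm:gnn}.
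\end{remark}

\section{Proof of Thm. \ref{thm:lower}}\label{app:lower}

It suffices to attain each of the two terms separately. Auxiliary symbols in this appendix are local to it.

\subsection{The degree term}

Take $W\equiv1/2$, $X\equiv1$ and $h(\lambda)=\min\{|\lambda-1/2|,1\}$. Then $h(T)X=0$ and $(S-\frac12I)\one=N\one$. Draw $\lambda$ from the expected spectral measure of $S$ at the unit vector $\one$, and put $\zeta=(\lambda-1/2)^2$. Then
\[
\E\zeta=\E\|N\one\|^2=\frac1{2d}\Big(1-\frac d{2n}\Big),\qquad\E\zeta^2=\E\|(B-\tfrac12I)N\one+N^2\one\|^2\lesssim\frac1d,
\]
where we used \eqref{eq:diag}. By Cauchy--Schwarz,
\[
\E\|\cE_h(X)\|^2=\E\min\{\zeta,1\}\ge\frac{(\E\zeta)^2}{\E\zeta+\E\zeta^2}\gtrsim\frac1d.
\]
This proves the theorem for stochastic graphs if $n$ is bounded or $d\le n/\log^2n$. From now on, $n$ is large and $d\ge n/\log^2n$. The rest of the proof also covers weighted graphs.

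\subsection{A filter with alternating slopes}

Let $K$ be odd and $m=2^{K+1}$. For $v\in\{0,1\}^K$, put
\[
t_v=\sum_{j=1}^Kv_j4^{-j},\qquad y_v=\frac14\sum_{j=1}^K(-1)^{j-1}v_j4^{-j}.
\]
Suppose that $v\ne w$ share exactly $k$ leading digits. In both $t_v-t_w$ and $y_v-y_w$, the term $j=k+1$ is at least three times the sum of the later terms in absolute value. Hence
\begin{equation}\label{eq:slopes}
\frac18\le(-1)^k\frac{y_v-y_w}{t_v-t_w}\le\frac12.
\end{equation}
Fix a smooth step from $(0,0)$ to $(1,1)$ that is monotone, is constant near both ends, and has slope at most $2$. Use affine copies of it to join consecutive points among $(-1,0)$, the $(t_v,y_v)$ and $(1,0)$, and extend by zero. The resulting function satisfies $\|\psi\|_*\le1$, $\psi(t_v)=y_v$ and $\psi'(t_v)=0$. Its first four derivatives are at most $m^C$, since the $t_v$ are at least $4^{-K}$ apart.

On $\R^{\{0,1\}^K}$, let $E_j$ average over the strings with the same first $j$ digits. The matrix
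\[
O=E_0+\sum_{j=1}^K(-1)^j(E_j-E_{j-1})
\]
is symmetric and orthogonal, and $O\one=\one$. If $v\ne w$ share exactly $k$ leading digits, then $O_{vw}=2^{1-K}\sum_{j=0}^k(-2)^j$. Thus $(-1)^kO_{vw}\ge2^{k+1-K}/3$. For each $v$ and each $0\le k<K$, there are $2^{K-k-1}$ such strings $w$. By \eqref{eq:slopes} and $\psi'(t_v)=0$,
\begin{equation}\label{eq:rowsum}
\sum_wO_{vw}\,\psi^{[1]}(t_v,t_w)\ge K/24\qquad\text{for every }v.
\end{equation}

For a symmetric matrix $A$ with spectral projections $P_\lambda$, and any matrix $E$, write
\[
\partial\psi_A[E]=\sum_{\lambda,\mu}\psi^{[1]}(\lambda,\mu)P_\lambda EP_\mu.
\]
Let $\Theta\in\R^{m\times m}$ be the matrix of $\diag(t)\oplus O\diag(t)O$ in the orthonormal basis $(\pm\delta_v,\delta_v)/\sqrt2$, where the $\delta_v$ are coordinate vectors. Its eigenvalues are the $t_v\in[0,1/3]$. The vector $\one\in\R^m$ represents $(0,\sqrt2\,\one)$.

Let the coordinate vector $e_i$ represent $(\pm\delta_v,\delta_v)/\sqrt2$. The component of $\partial\psi_\Theta[e_ie_i^\top]\one$ along the eigenvector $(\delta_v,0)$ is
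\[
\pm\frac1{\sqrt2}\,\delta_v^\top O\diag\big(\psi^{[1]}(t_v,t_w)\big)_wO\one=\pm\frac1{\sqrt2}\sum_wO_{vw}\psi^{[1]}(t_v,t_w).
\]
By \eqref{eq:rowsum},
\begin{equation}\label{eq:large}
\big|\partial\psi_\Theta[e_ie_i^\top]\one\big|\gtrsim K\qquad\text{for }1\le i\le m.
\end{equation}

\subsection{Embedding in a graphon}

Let $H$ be the $(K+1)/2$-fold tensor power of the $4\times4$ matrix $\one\one^\top-2I$. It is a symmetric $m\times m$ sign matrix with $H^2=mI$ and $H\one=\sqrt m\,\one$. Define
\[
Q=I+\frac\Theta m,\qquad\Xi=\frac12\begin{pmatrix}0&QH\\HQ&0\end{pmatrix},\qquad\Omega=\frac12\one\one^\top+\frac12\begin{pmatrix}\Xi&-\Xi\\-\Xi&\Xi\end{pmatrix}.
\]
The rows of $Q$ have $\ell^1$ norm at most $2$, so the symmetric matrix $\Omega$ has entries in $[0,1]$. Let $W$ be its step graphon, with $q=4m$ equal blocks. We identify signals that are constant on blocks with vectors in $\R^q$, on which $T=\Omega/q$.

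The map $Ux=\frac12(x,Hx/\sqrt m,-x,-Hx/\sqrt m)$ is a Euclidean isometry. Direct multiplication gives
\[
TU=\lambda_0UQ\ \text{ with }\lambda_0=\frac1{8\sqrt m},\qquad U^\top e_i=\frac{e_i}2\ \text{ for }i\le m.
\]
Choose
\[
X=2U\one=(\one,\one,-\one,-\one),\qquad h(\lambda)=\frac{\lambda_0}m\,\psi\big(m(\lambda/\lambda_0-1)\big).
\]
Then $\|h\|_*\le1$. The function $h$ is supported in $[0,1]$ and has four derivatives bounded by $m^C$. Hence $h(\lambda)=\int\hat h(s)e^{is\lambda}ds$ with
\begin{equation}\label{eq:hhat}
\int(1+s^2)|\hat h(s)|\,ds\le m^C.
\end{equation}

For $i\le q$, let $z_i=\partial h_T[Te_ie_i^\top]X$. Since $\psi'(t_v)=0$, we have $\sum_iz_i=Th'(T)X=0$. For $i\le m$,
\[
U^\top z_i=\tfrac12\lambda_0Q\,\partial\psi_\Theta[e_ie_i^\top]\one.
\]
Since $Q\succeq I$, \eqref{eq:large} gives
\begin{equation}\label{eq:zi}
\sum_{i\le q}|z_i|^2\gtrsim m\lambda_0^2K^2\gtrsim K^2.
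\end{equation}

\subsection{Linearizing the error}

Let $n_i$ be the number of labels in block $i$, and put $\Delta=\diag(qn_i/n-1)$. Binomial moments give $\E\op\Delta^4\le m^Cn^{-2}$. Set
\[
z=\partial h_T[T\Delta]X=\frac qn\sum_in_iz_i.
\]
This is $q/n$ times a sum of $n$ independent centered vectors, each uniform on the list $z_1,\dots,z_q$. In the normalized norm of $\R^q$, \eqref{eq:zi} gives
\begin{equation}\label{eq:z}
\E\|z\|^2=\frac1n\sum_i|z_i|^2\gtrsim\frac{K^2}n.
\end{equation}

On $\R^q$ we have $BR-RT=RT\Delta$ and $\op R\le\sqrt q$. Duhamel's formula reads
\[
e^{isB}R-Re^{isT}=i\int_0^se^{i(s-t)B}RT\Delta e^{itT}dt.
\]
By the same formula, replacing $e^{i(s-t)B}R$ with $Re^{i(s-t)T}$ on the right costs at most $s^2\sqrt q\,\op\Delta^2$. Also, $i\int\hat h(s)\int_0^se^{i(s-t)\lambda+it\mu}\,dt\,ds=h^{[1]}(\lambda,\mu)$. Integrating against $\hat h$ and using \eqref{eq:hhat}, we obtain
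\[
\|h(B)RX-Rh(T)X-Rz\|\le m^C\op\Delta^2,\qquad\|z\|\le m^C\op\Delta.
\]
Furthermore, $\big|\|Rz\|^2-\|z\|^2\big|\le\op\Delta\|z\|^2\le m^C\op\Delta^3$.

The same expansion for $S=B+N$ gives $\op{h(S)-h(B)-\partial h_B[N]}\le m^C\op N^2$. The linear term has conditional mean zero. By \eqref{eq:N} and $d\ge n/\log^2n$,
\[
\op{\E_uh(S)-h(B)}\le m^C\log^2n/n.
\]
Jensen's inequality and \eqref{eq:z} now give absolute constants $C_1,C_2$ such that
\[
\rms{\|\cE_h(X)\|}\ge\rms{\|\E_u\cE_h(X)\|}\ge\frac K{C_1\sqrt n}-m^{C_2}n^{-3/4}.
\]
Take the largest odd $K$ with $m^{C_2}\le n^{1/4}$. Then $K\gtrsim\log n$, and the subtracted term is at most $n^{-1/2}$. For large $n$, the right side is at least a constant multiple of $\log n/\sqrt n$. \qed

\section{Proof of Thm. \ref{thm:gnn}}\label{app:gnn}

For fixed widths, the admissible filters form a separable set under locally uniform convergence. The graph features depend continuously on them. By \eqref{eq:pointwise} and dominated convergence, so do the graphon features, both pointwise and in $L^2$. We may therefore replace $\cC$ by a countable dense subclass. This argument also shows that the suprema in our statements are measurable.

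Let $\cF_\ell$ be the family of all layer-$\ell$ features of these WNNs, with $\cF_0=\{X\}$. Put $\Pi_\ell=M_1\cdots M_\ell$ and $\Pi_0=1$. By AS\ref{as:sigma}, AS\ref{as:h}, \eqref{eq:pointwise} and induction, every $f\in\cF_\ell$ satisfies
\begin{equation}\label{eq:size}
\|f\|\le\Pi_\ell\|X\|,\qquad|f(u)|\le\Pi_\ell\big(|X(u)|+\ell A_h\|X\|\big).
\end{equation}

\begin{lemma}\label{lem:envelope}
The family $\cF_\ell$ has a Gaussian envelope $\xi_\ell$ with $\|\xi_\ell\|\le2(\ell+1)^2\Pi_\ell A_h\|X\|$.
\end{lemma}
\begin{proof}
Fix points $v_j$ and reals $b_j$, and let $z(f)=\sum_jg_jb_jf(v_j)$. Put
\[
\alpha^2=\sum_jb_j^2X(v_j)^2,\qquad\beta^2=A_h^2\|X\|^2\sum_jb_j^2,\qquad\gamma_\ell=\Pi_\ell^{-1}\E\sup_{\cF_\ell}|z(f)|.
\]
Then $\gamma_0\le\alpha$. By \eqref{eq:pointwise} and \eqref{eq:size}, each $f\in\cF_\ell$ equals $\sigma(\tilde f)$, where
\[
\tilde f(v)=\sum_a\theta_af_a(v)+\langle W(v,\cdot),\phi\rangle,\qquad f_a\in\cF_{\ell-1},\quad\sum_a|\theta_a|\le M_\ell,\quad\|\phi\|\le\Pi_\ell A_h\|X\|.
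\]
Let $s_\pm=\sup_{\cF_\ell}\pm z(f)$. Since $\sigma$ is $1$-Lipschitz, Sudakov--Fernique gives
\[
\E s_+\le\E\sup z(\tilde f)\le\Pi_\ell\gamma_{\ell-1}+\Pi_\ell A_h\|X\|\,\E\Big\|\sum_jg_jb_jW(v_j,\cdot)\Big\|\le\Pi_\ell(\gamma_{\ell-1}+\beta).
\]
The variables $s_+$ and $s_-$ have the same law. By \eqref{eq:size}, they are Lipschitz functions of $(g_j)$ with constant $\Pi_\ell(\alpha+\ell\beta)$. The Gaussian Poincar\'e inequality bounds their standard deviations by this constant. Therefore
\[
\Pi_\ell\gamma_\ell=\E\max\{s_+,s_-\}=\E s_++\tfrac12\E|s_+-s_-|\le\Pi_\ell\big(\gamma_{\ell-1}+\alpha+(\ell+1)\beta\big).
\]
It follows that $\gamma_\ell\le(\ell+1)^2(\alpha+\beta)$. So $\xi_\ell=\sqrt2(\ell+1)^2\Pi_\ell(X^2+A_h^2\|X\|^2)^{1/2}$ is a Gaussian envelope.
\end{proof}

Let $e_\ell^a=\|x_\ell^a-RX_\ell^a\|$, so that $e_0^1=0$. Sampling commutes with $\sigma$, and hence
\begin{equation}\label{eq:rec}
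e_\ell^a\le\sum_b\|h_\ell^{ab}\|_\infty\,e_{\ell-1}^b+\sum_b\|\cE_{h_\ell^{ab}}(X_{\ell-1}^b)\|.
\end{equation}
By AS\ref{as:h}, $\sum_b\|h_\ell^{ab}\|_*\le2A_hM_\ell$. Let $e_\ell$ be the supremum of $e_\ell^a$ over all networks and features. Thm. \ref{thm:filter}, applied to $\cF_{\ell-1}$, and Lemma \ref{lem:envelope} give
\[
\rms{e_\ell}\le M_\ell\rms{e_{\ell-1}}+C\ell^2\Pi_\ell A_h^2\|X\|\,r_{n,d}.
\]
Dividing by $\Pi_\ell$ and summing over $\ell$ proves \eqref{eq:main}.

For a deterministic network, take root mean squares in \eqref{eq:rec} term by term, and apply Thm. \ref{thm:filter} to each single signal $X_{\ell-1}^b$. By \eqref{eq:size},
\[
\max_a\rms{e_\ell^a}\le M_\ell\max_b\rms{e_{\ell-1}^b}+C\Pi_\ell A_h\|X\|\,r_{n,d}.
\]
The same summation proves the second assertion. \qed

\section{Proof of Props. \ref{prop:lip} and \ref{prop:train}}\label{app:props}

\begin{proof}[Proof of Prop. \ref{prop:lip}]
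By \eqref{eq:pointwise}, $\Lip(h(T)f)\le\|h\|_\infty\Lip(f)+A_w\Lip(h)\|f\|$. Induction with \eqref{eq:size} gives $\Lip(Y_\cH)\le M(A_x+LA_hA_w\|X\|)$. Let $u_{(i)}$ be the sorted labels. Then
\[
\|Y_{n,\cH}-Y_\cH\|\le\|y_\cH-RY_\cH\|+\Lip(Y_\cH)\Big(\sum_i\int_{(i-1)/n}^{i/n}(u_{(i)}-u)^2du\Big)^{1/2}.
\]
The variable $u_{(i)}$ has variance at most $1/n$, and its mean $i/(n+1)$ lies in the $i$th interval. So the last factor has root mean square $O(n^{-1/2})$. Thm. \ref{thm:gnn} gives the first claim, and the triangle inequality gives the second.
\end{proof}

\begin{proof}[Proof of Prop. \ref{prop:train}]
Subtracting $\rho(0,u)$ from the loss does not change differences of risks on one graph, so assume that $\rho(0,u)=0$. Put $\cR(\cH)=\int_0^1\rho(Y_\cH(u),u)\,du$ and $\Delta_G=\sup_\cC|\cR_G-\cR|$. The excess risk on $G_2$ is at most $\eta+2\Delta_{G_1}+2\Delta_{G_2}$. The Lipschitz property of $\rho$ and symmetrization give
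\[
\E\Delta_G\le\E\sup_\cC\|y_\cH-RY_\cH\|+\frac Cn\,\E\sup_{f\in\cF_L}\Big|\sum_ig_i\rho(f(u_i),u_i)\Big|.
\]
After adding the zero signal to $\cF_L$, we can remove the absolute value at the cost of a factor $2$. Conditional on the labels, Sudakov--Fernique then replaces $\rho(f(u_i),u_i)$ by $f(u_i)$. By \eqref{eq:env}, the last term is $O(\|\xi_L\|/\sqrt n)$. Lemma \ref{lem:envelope} and Thm. \ref{thm:gnn} complete the proof.
\end{proof}

\end{document}
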